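# The exact price of dependence in the estimation of the stationary density of a Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute exact asymptotic minimax $L^2$ risks for the stationary density of a Markov chain on $[0,1)$, over periodic Sobolev balls of order $\alpha>1/2$. We say that dependence has price $\theta$ when $n$ observations of the chain are worth $n/\theta$ independent ones. Over the chains satisfying a Doeblin minorization with constant $\varepsilon$, the price is $(2-\varepsilon)/\varepsilon$. It is attained by an estimator which uses neither $\varepsilon$ nor the ball. We also work in a small neighbourhood of one such chain, whose stationary density is bounded above and away from zero. There, linear estimators are always asymptotically minimax, and the price is explicit under a condition on the singular part of the kernel. Only exact repetitions of a state can raise this local price above 1. It can also be below 1: its least possible value is $\varepsilon(1+\varepsilon-\varepsilon^2)/(2-\varepsilon)$, and we construct a chain which attains it.

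## 1. Introduction

For a rapidly mixing Markov chain, the rate at which the stationary density can be estimated is well understood. Clémençon (1999) shows that the minimax rate for regularity $\alpha$ is $n^{-2\alpha/(2\alpha+1)}$, as for independent data. Lacour (2008, 2012) reaches it adaptively with penalized projection estimators, under a minorization condition and geometric ergodicity. Her risk bounds and her penalty involve moments of the regeneration time of the split chain. She regards the presence of these unknown constants as a cost of dependence, and compares her simulated risks with those of independent samples. Data-driven penalties for mixing sequences are given by Lerasle (2011), and recent bounds under a spectral gap by Aeckerle-Willems, Klebanov and Weissmann (2026).

Since the rate is optimal, any improvement concerns the constant. For independent data, the exact constant is due to Efromovich and Pinsker (1982), after Pinsker (1980). Golubev (1991) gives local lower bounds, and Efromovich (1985) an adaptive estimator. Weak dependence with bounded joint densities is known not to change the leading term of the variance (see Efromovich, 1999). Sköld and Roberts (2003) observe that the rejections of a Metropolis–Hastings chain do change it for kernel estimators. Efficiency bounds for general chains are given by Penev (1991) and Greenwood and Wefelmeyer (1995) for linear functionals, and by Kessler, Schick and Wefelmeyer (2001) for parametric stationary laws. We know of no exact nonparametric lower bound for the stationary density which accounts for the dependence of a discrete-time chain.

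Our purpose is to find how far the constants in Lacour's bounds can be lowered, by any estimator. We consider chains on $[0,1)$ and periodic Sobolev balls of order $\alpha>1/2$. In the worst case, the effective sample size is $n\,\mathbb E\tau/\mathbb E\tau^2$, where $\tau$ is the regeneration time, assumed to have a bounded third moment. So the regeneration constants belong to the problem and not to the method.

Near a given chain the answer is different. For Doeblin chains with a stationary density bounded above and away from zero, we find the best and the worst local constants. If the Doeblin constant is $1/2$, for instance, $n$ observations are worth between $n/3$ and $12n/5$ independent ones, and both values occur. In the second case the estimator that we use depends on the kernel at the centre of the neighbourhood.

The lower bounds rest on the van Trees inequality (Gill and Levit, 1995), used for Pinsker's theorem by Belitser and Levit (1995). The covariance operator of a chain is in general not diagonal in the Fourier basis. We therefore use the duality between linear minimax and Bayes estimation on an ellipsoid (Pilz, 1986; see also Pathak, Wainwright and Xiao, 2024). To obtain chains with a prescribed stationary density, we perturb the law of two consecutive states and divide by its marginal, as in Lacour's quotient estimator.

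Section 2 contains the assumptions, two coefficients of dependence and three examples. The local risk is studied in Section 3. Section 4 deals with classes of chains and with adaptation. All proofs are in Section 5.

## 2. The framework

### 2.1. Assumptions on the Markov chain

We observe $X_1,\dots,X_n$ from a stationary chain on the circle $\mathbb T=[0,1)$. Fix $0<\varepsilon<1$ and put $\rho=1-\varepsilon$. For a kernel $P$ with stationary law $\mu$, we use the following assumptions.

**H1.** There is a probability $\nu$ such that $P(x,\cdot)\ge\varepsilon\nu$ for all $x$.

**H2.** The law $\mu$ has a density $f_0$ with $\chi\le f_0\le1/\chi$, for some $\chi>0$.

Assumption H1 is Lacour's minorization $P(x,\cdot)\ge h(x)\nu$ with $h\equiv\varepsilon$. It implies uniform geometric ergodicity. No transition density is required.

Let $P^*$ be the kernel of the reversed chain, that is, the adjoint of $P$ in $L^2(\mu)$. The last assumption serves only to obtain an explicit formula. By length we mean one-dimensional Hausdorff measure.

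**H3.** For each alternating product $W$ of $P$ and $P^*$, the measure $\mu(dx)W(x,dy)$ vanishes on the Borel sets of finite length which avoid the diagonal.

### 2.2. Assumptions on the density

Let $\|\cdot\|$ be the norm of $L^2(dx)$, and let $u_k$ be the coefficient of $u$ on $e_k(x)=e^{2i\pi kx}$. Fix $\alpha>1/2$ and $Q>0$, and set
$$a_k=(2\pi|k|)^\alpha,\qquad |u|_\alpha^2=\sum_k a_k^2|u_k|^2,\qquad \mathcal E=\{u\text{ real}:\ u_0=0,\ |u|_\alpha^2\le Q\}.$$
The set $\mathcal E$ is compact for the uniform norm. Define
$$r_n(\theta)=\big(Q(2\alpha+1)\big)^{\frac1{2\alpha+1}}\left(\frac{\alpha}{\pi(\alpha+1)}\,\frac\theta n\right)^{\frac{2\alpha}{2\alpha+1}}.$$
This is the asymptotic minimax risk over the densities $f\in1+\mathcal E$ for $n/\theta$ independent observations.

### 2.3. Two coefficients of dependence

Assume H1–H2. On the centred functions of $L^2(\mu)$, consider the asymptotic covariance operator and its inverse,
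$$\Sigma=I+\sum_{k\ge1}(P^k+P^{*k}),\qquad J=\Sigma^{-1}.$$
Both are extended by 0 on the constants. Lemma 1 below shows that $J$ is given by the finite signed kernel
$$J=\sum_{k\ge0}\Big[(P^*P)^k+(PP^*)^{k+1}-P(P^*P)^k-(P^*P)^kP^*\Big].\tag{1}$$
We put $j(x)=J(x,\{x\})$ and
$$\overline\theta=1+2\sum_{k\ge1}\mathbb P(X_{k+1}=X_1),\qquad \underline\theta=\int_0^1\frac{f_0(x)}{j(x)}\,dx .$$

**Proposition 1.** *Under H1–H2, the function $j$ lies almost everywhere between two positive constants, and*
$$\underline\theta\ge\theta_-(\varepsilon):=\frac{\varepsilon(1+\varepsilon-\varepsilon^2)}{2-\varepsilon},\qquad \overline\theta\le\theta_+(\varepsilon):=\frac{2-\varepsilon}{\varepsilon}.$$

### 2.4. Examples of chains

Absolutely continuous measures remain so under $P$ and $P^*$. They can therefore be ignored when we compute $j$ or check H3.

#### 2.4.1. Chains with holding

Suppose that H1–H2 hold and that $P(x,dy)=r(x)\delta_x(dy)+p(x,y)\,dy$. Metropolis–Hastings kernels with a proposal density have this form. Then $P^*$ has the same form with the same $r$, and H3 holds. Formula (1) gives $j=(1-r)^2/(1-r^2)$, so that
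$$\underline\theta=\overline\theta=\int_0^1\frac{1+r}{1-r}\,f_0 .$$
The value is 1 if $P$ has a density. It is $\theta_+(\varepsilon)$ for the lazy chain $P(x,dy)=\rho\,\delta_x(dy)+\varepsilon\,dy$.

#### 2.4.2. A scrambled tower

Let $s$ be the involution of the positive integers which exchanges $4^bi$ and $2\cdot4^bi$, for all odd $i$ and all $b\ge0$. Let $\psi$ permute the binary digits of $x$ according to $s$, and fix the dyadic rationals. It is a bijection of $[0,1)$ which preserves Lebesgue measure.

The event that $(x,\psi(x))$ lies in a given dyadic square of side $2^{-m}$ prescribes the first $m$ digits of $x$. It also prescribes the digits of rank $2i$, for odd $i\in(m/2,m]$. Its measure is thus at most $2\cdot2^{-5m/4}$. Hence the law of $(x,\psi(x))$ vanishes on sets of finite length.

Let $A_k=[1-\rho^{k-1},1-\rho^k)$ for $k\ge1$. Define $\varphi:A_k\to A_{k+1}$ as $\psi$, after affine identification of both intervals with $[0,1)$. With $\nu$ uniform on $A_1$, set
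$$P(x,\cdot)=\varepsilon\nu+\rho\,\delta_{\varphi(x)}.$$
Then H1–H2 hold with $f_0=1$. The law $P^*(y,\cdot)$ is uniform on $[0,1)$ if $y\in A_1$, and equals $\delta_{\varphi^{-1}(y)}$ otherwise.

The singular parts of $PP^*(x,\cdot)$ and $P^*P(x,\cdot)$ are $\rho\,\delta_x$ and $\rho\mathbf 1_{x\notin A_1}\delta_x$. Those of the alternating products of odd length are multiples of $\delta_{\varphi(x)}$ or $\delta_{\varphi^{-1}(x)}$. So H3 holds, and $j$ equals $1/\varepsilon$ on $A_1$ and $(1+\rho)/\varepsilon$ elsewhere. Therefore
$$\underline\theta=\varepsilon^2+\frac{\rho\varepsilon}{1+\rho}=\theta_-(\varepsilon),\qquad\overline\theta=1 .$$

#### 2.4.3. The half-turn

Let $P(x,dy)=\rho\,\delta_{x+1/2}(dy)+\varepsilon\,dy$. Here H1–H2 hold, H3 fails, and
$$\overline\theta=1/\underline\theta=\frac{1+\rho^2}{1-\rho^2}.$$

## 3. The minimax risk near a given chain

In this section $P$ satisfies H1–H2. For $0<\delta\le1/2$, let $\mathcal V_\delta$ be the set of kernels $P'$ such that
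$$(1-\delta)P(x,\cdot)\le P'(x,\cdot)\le(1+\delta)P(x,\cdot)\quad\text{for all }x,$$
and whose stationary law has a density $f\in f_0+\mathcal E$. The local minimax risk is
$$R_n(\delta)=\inf_{\hat f}\sup_{P'\in\mathcal V_\delta}\mathbb E_{P'}\|\hat f-f\|^2 .$$
The infimum is over all estimators, which may depend on $P$. We say that $P$ *has price* $\theta$ if
$$\lim_{\delta\to0}\limsup_{n\to\infty}|R_n(\delta)/r_n(\theta)-1|=0.$$

### 3.1. Linear estimators

Let $T\in L^2(\mathbb T^2)$ be real and centred, in the sense that $\int T(x,t)\mu(dx)=0$. It defines the estimator
$$\hat f_T(t)=f_0(t)+\frac1n\sum_{i=1}^nT(X_i,t).$$
Write $Tu=\int T(x,\cdot)u(x)\,dx$ and
$$\beta(T)=\sup_{u\in\mathcal E}\|u-Tu\|,\qquad V(T)=\int\langle T(\cdot,t),\Sigma T(\cdot,t)\rangle_\mu\,dt .$$
These measure the maximal bias and the asymptotic variance. They are unchanged if a function of $t$ is added to $T$, so we may ignore the centring when we compute them. Set
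$$\ell_n=\inf_T\big\{\beta(T)^2+V(T)/n\big\}.$$

**Proposition 2.** *Under H1–H2,*
$$(1-o(1))\,r_n(\underline\theta)\le\ell_n\le(1+o(1))\,r_n(\overline\theta).$$
*If H3 also holds, then $\ell_n\sim r_n(\underline\theta)$. For the half-turn, $\ell_n\sim r_n(\overline\theta)$.*

The last statement shows that H3 cannot be dropped.

### 3.2. Arbitrary estimators

**Theorem 1.** *Under H1–H2,*
$$\liminf_{n\to\infty}\frac{R_n(\delta)}{\ell_n}\ge1\ \text{ for every }\delta,\qquad\text{and}\qquad\lim_{\delta\to0}\limsup_{n\to\infty}\frac{R_n(\delta)}{\ell_n}=1 .$$

Together with Propositions 1 and 2 and the examples, this gives our main local result.

**Corollary 1.** *Let $P$ satisfy H1–H2.*

1. *For every $\delta$, $R_n(\delta)\ge(1-o(1))\,r_n(\theta_-(\varepsilon))$.*
2. *We have $\lim_{\delta\to0}\limsup_nR_n(\delta)/r_n(\overline\theta)\le1$, where $\overline\theta\le\theta_+(\varepsilon)$.*
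3. *If H3 holds, then $P$ has price $\int f_0/j$.*
4. *The scrambled tower has price $\theta_-(\varepsilon)$, and the lazy chain has price $\theta_+(\varepsilon)$.*

**Remark 1.** If the chain almost surely never repeats a state, then $\overline\theta=1$, and dependence costs nothing to first order, however small $\varepsilon$ is. If $P$ has a density, the price is exactly 1, so nothing is gained from negative correlations either.

**Remark 2.** By Lemmas 2 and 3 below, the trigonometric projection estimator on the frequencies $|k|\le m$ has integrated variance equivalent to $\overline\theta\,(2m+1)/n$ under $P$, as $m,n\to\infty$. This identifies the constant in the variance bound of Lacour (2008, Proposition 1). It is never below 1, whereas the price of the tower is about $\varepsilon/2$ for small $\varepsilon$.

The gain has a simple interpretation. The image and the preimage under $\varphi$ of a short interval are scattered sets, whose masses are almost determined by the smoothness of $f$. The numbers of visits to these two sets then act as control variates.

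## 4. The minimax risk over a class of chains

### 4.1. Exact constants

We consider three classes of kernels. In each, the stationary law is required to have a density $f\in1+\mathcal E$.

- $\mathcal D(\varepsilon)$ consists of the kernels satisfying H1.
- $\mathcal D(\varepsilon,M)$ consists of those which also have a transition density bounded by $M$.
- $\mathcal R(\theta,M)$ consists of the irreducible positive recurrent kernels with a minorization $P(x,\cdot)\ge h(x)\nu$, $\int h\,d\mu>0$, such that $\mathbb E\tau^2\le\theta\,\mathbb E\tau$ and $\mathbb E\tau^3\le M$. Here $\tau$ is the time between two successive visits of the split chain to its atom (Nummelin, 1984).

For a class $\mathcal C$, write $R_n(\mathcal C)=\inf_{\hat f}\sup_{\mathcal C}\mathbb E\|\hat f-f\|^2$.

**Theorem 2.** *As $n\to\infty$:*

1. $R_n(\mathcal D(\varepsilon))\sim r_n\big((2-\varepsilon)/\varepsilon\big)$;
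2. $R_n(\mathcal R(\theta,M))\sim r_n(\theta)$, *if $\theta>1$ and $M\ge(\theta+1)^3$;*
3. $R_n(\mathcal D(\varepsilon,M))\sim r_n(1)$, *if $M>1$.*

The chains used for the lower bounds satisfy Assumptions A1–A5 of Lacour (2008), and $\mathcal E$ is bounded in $B^\alpha_{2,\infty}$. These bounds therefore apply in her framework. The third statement is the expected one, and is included for comparison.

### 4.2. Adaptive estimation

We use penalized blockwise shrinkage, in the spirit of Efromovich (1985) and Cavalier and Tsybakov (2001). Since the noise level is unknown, the energy of $f$ in a block is estimated by a product of two nearly independent estimates.

Let $\eta=1/\ln n$ and $n'=\lfloor(n-\ln^2n)/2\rfloor$. The blocks are the nonempty sets
$$B=\{k:\ (1+\eta)^l\le|k|<(1+\eta)^{l+1},\ |k|\le n\},\qquad l\ge0 .$$
Let $y_B^{(1)}$ and $y_B^{(2)}$ be the projection estimators on $(e_k)_{k\in B}$ computed from the first $n'$ and the last $n'$ observations. Let $y_B$ be their average. With $0/0=0$, set
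$$\tilde f=1+\sum_B\hat w_B\,y_B,\qquad \hat w_B=\frac{\big(\langle y_B^{(1)},y_B^{(2)}\rangle-\eta|B|/n\big)_+}{\|y_B\|^2}.$$
This estimator depends on the data only.

**Theorem 3.** *For all $\alpha>1/2$, $Q>0$, $0<\varepsilon<1$ and $M>1$, the maximal risk of $\tilde f$ is equivalent to the minimax risk, both on $\mathcal D(\varepsilon)$ and on $\mathcal D(\varepsilon,M)$. Moreover, if $P$ satisfies H1–H2 and $|f_0|_\alpha<\infty$, then*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\ \sup_{P'\in\mathcal V_\delta}\frac{\mathbb E_{P'}\|\tilde f-f\|^2}{r_n(\overline\theta)}\le1 .$$

In particular, $\tilde f$ is locally minimax at every chain of Section 2.4.1 with $|f_0|_\alpha<\infty$. We do not claim that a price below 1 can be attained without knowledge of $P$.

## 5. Proofs

The letters $c,C$ denote positive constants which do not depend on $n$, and $D=n^{1/(2\alpha+1)}$.

### 5.1. Preliminary results

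For $\theta>0$ and $\sigma^2=\theta/n$, the Pinsker weights are $w_k=(1-\kappa a_k)_+$, $k\ne0$, where $\kappa$ solves the first equation below:
$$\sigma^2\sum a_kw_k=\kappa Q,\qquad \kappa^2Q+\sigma^2\|w\|^2=\sigma^2\sum w_k\sim r_n(\theta).\tag{2}$$
Here $\|w\|^2=\sum w_k^2$. We have $\kappa\asymp D^{-\alpha}$, and both $\|w\|^2$ and the number of nonzero weights are of order $D$ (Tsybakov, 2009, Chapter 3).

More generally, we call a sequence of weight systems $(w_k)_{k\neq0}$ *admissible* if each system is even, finitely supported, $[0,1]$-valued and nonincreasing in $|k|$, and if $\|w\|\to\infty$. We write $K=\sum_{k\ne0}w_ke_k$.

Assumptions H1–H2 are in force until the end of Section 5.4. For real $u$ with $\int u=0$, put
$$\mathcal I(u)=\langle u/f_0,J(u/f_0)\rangle_\mu .$$

**Lemma 1.** *On centred functions, the $L^2(\mu)$ norm of $P$ is at most $\sqrt\rho$, and $cI\le\Sigma\le CI$. Hence $\mathcal I(u)\ge c\|u\|^2$. The series (1) converges in total variation, uniformly in $x$, and represents $J$.*

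*Proof.* Write $P=\varepsilon\nu+\rho R$ with $R$ a Markov kernel. Stationarity gives $\rho\,\mu R\le\mu$. For centred $t$,
$$\operatorname{Var}_\mu(Pt)=\rho^2\operatorname{Var}_\mu(Rt)\le\rho^2\mu R(t^2)\le\rho\,\mu(t^2).$$
This step uses H1 only. Next, $(I-P^*)\Sigma(I-P)=I-P^*P$. This gives the bounds on $\Sigma$, and
$$J=(I-P)(I-P^*P)^{-1}(I-P^*).\tag{3}$$
Expanding the inverse yields (1). By H1, $P$ contracts the total variation distance between probabilities, and the oscillation of functions, by the factor $\rho$. The kernel $P^*$ does not increase them. Each of the four kernels in the $k$th term of (1) is thus within $\rho^k$ of $\mu$, and the four copies of $\mu$ cancel. $\square$

**Lemma 2.** *Let $w$ be admissible, let $d\ge0$ be fixed, and let $Z=\sum_{|k|>d}w_ke_k$. For every finite signed measure $\Lambda$ on $\mathbb T^2$ and every continuous $g$,*
$$\frac1{\|w\|^2}\int g(t)\iint Z(x-t)Z(y-t)\,\Lambda(dx,dy)\,dt\longrightarrow\iint g(x)\mathbf 1_{x=y}\,\Lambda(dx,dy).$$

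*Proof.* Summation by parts gives $|Z(x)|\le C/|\sin\pi x|$, while $\|Z\|\sim\|w\|\to\infty$. So the probability density $Z^2/\|Z\|^2$ concentrates at 0. By the Schwarz inequality, $\|Z\|^{-2}\int g(t)Z(x-t)Z(y-t)\,dt$ is bounded by $\|g\|_\infty$, and tends to 0 if $x\ne y$. It tends to $g(x)$ if $x=y$. We conclude by dominated convergence. $\square$

The quadratic form of $\Sigma$ is given by the finite signed measure
$$\mu(dx)\Big[\delta_x-\mu+2\sum_{k\ge1}(P^k(x,\cdot)-\mu)\Big](dy),$$
whose mass on the diagonal is $\overline\theta$. Thus, for admissible weights,
$$V(T)\sim\overline\theta\,\|w\|^2\qquad\text{when }T(x,t)=K(t-x).\tag{4}$$

Now let $m$ be a real trigonometric polynomial of degree $d$, and let $u^t(x)=m(x)Z(x-t)$. This function has integral 0. Lemma 2, with $g=m^2$ and $\Lambda=(m/f_0)(x)\,(m/f_0)(y)\,\mu(dx)J(x,dy)$, gives
$$\frac1{\|w\|^2}\int m(t)^2\,\mathcal I(u^t)\,dt\longrightarrow\int\frac{m^4j}{f_0}.\tag{5}$$

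**Lemma 3.** *There are numbers $\omega(\delta,n)$ with $\lim_{\delta\to0}\limsup_n\omega(\delta,n)=0$ such that, for all $P'\in\mathcal V_\delta$ and $t\in L^2(\mu)$,*
$$\Big|\frac1n\operatorname{Var}_{P'}\sum_{i=1}^nt(X_i)-\langle t,\Sigma t\rangle_\mu\Big|\le\omega(\delta,n)\,\langle t,\Sigma t\rangle_\mu .$$

*Proof.* We may assume that $\mu(t)=0$ and $\mu(t^2)=1$. Let $\mu'$ be the stationary law of $P'$. From $\mu'-\mu=\mu'(P'-P)+(\mu'-\mu)P$ we get $\|f-f_0\|_1\le\delta/\varepsilon$. By compactness of $\mathcal E$, $\|f-f_0\|_\infty\to0$ uniformly as $\delta\to0$.

For fixed $k$, the likelihood ratio of $(X_1,\dots,X_{k+1})$ between $P'$ and $P$ therefore tends uniformly to 1. So the covariance at lag $k$ converges to its value under $P$, uniformly in $t$ and $P'$. Since $P'$ satisfies H1 with $\varepsilon/2$, this covariance is bounded by $C(1-\varepsilon/2)^{k/2}$. It remains to sum over $k$ and to use $\langle t,\Sigma t\rangle_\mu\ge c$. $\square$

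### 5.2. Proof of Proposition 1

By Lemma 1, $j$ is bounded. Moreover $\mathcal I(u^t)\ge c\|u^t\|^2$, and $\|w\|^{-2}\int m(t)^2\|u^t\|^2dt\to\int m^4$. So (5) gives $\int m^4j/f_0\ge c\int m^4$. Trigonometric polynomials being dense in $L^4$, we obtain $j\ge cf_0$ almost everywhere.

Let $W$ be a kernel preserving $\mu$, and suppose that $W(x,\cdot)$ dominates an absolutely continuous measure of mass $p$. A $W$-chain with an absolutely continuous initial law almost surely never visits $x$. The chain started at $x$ thus returns to $x$ with probability at most $1-p$, and
$$\sum_{k\ge0}W^k(x,\{x\})\le1/p.\tag{6}$$
With $W=P$ and $p=\varepsilon$, this gives $\overline\theta\le2/\varepsilon-1$.

Let $q=\varepsilon\,d\nu/d\mu$, so that $0\le q\le1$ and $\int q\,d\mu=\varepsilon$. Since $\mu(dx)P(x,dy)\ge q(y)\mu(dx)\mu(dy)$, we have $P^*(y,\cdot)\ge q(y)\mu$ for almost all $y$. Hence
$$P^*P(x,\cdot)\ge q(x)\mu+(1-q(x))\varepsilon\nu,\qquad PP^*(x,\cdot)\ge\varepsilon\,\nu P^*.$$
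We drop the negative terms of (1) and apply (6) twice:
$$j(x)\le\frac1{\varepsilon+\rho q(x)}+\frac\rho\varepsilon .$$
The reciprocal of the right side is a concave function of $q\in[0,1]$. It equals $\varepsilon/(1+\rho)$ at 0 and $\varepsilon$ at 1. Therefore
$$\underline\theta\ge\int\Big[(1-q)\frac{\varepsilon}{1+\rho}+q\varepsilon\Big]d\mu=\frac{\rho\varepsilon}{1+\rho}+\varepsilon^2=\theta_-(\varepsilon).\qquad\square$$

### 5.3. Proof of Proposition 2

*First step: the upper bound.* Take $T(x,t)=K(t-x)$ with the Pinsker weights for $\overline\theta$. Then $\beta(T)^2\le\kappa^2Q$, and (2) and (4) give the bound.

*Second step: the lower bound.* Let $m\ne0$ be a real trigonometric polynomial of degree $d$. Take the Pinsker weights for
$$\theta_m=\frac{\|m\|^4}{\int m^4j/f_0}.$$
For any $T$, extended linearly to complex functions,
$$\|m\|^2\sum_{|k|>d}w_k=\sum_{|k|>d}w_k\langle me_k-T(me_k),me_k\rangle+\int m(t)\int T(x,t)u^t(x)\,dx\,dt .$$
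By homogeneity, $\|u-Tu\|\le\beta(T)|u|_\alpha/\sqrt Q$ whenever $\int u=0$. This holds for complex $u$ too, since both squared norms add over real and imaginary parts. Also $|me_k|_\alpha\le a_{|k|+d}\|m\|$. The first term on the right is thus at most
$$(1+o(1))\,\|m\|^2\beta(T)\,Q^{-1/2}\sum a_kw_k .$$
Since $J=\Sigma^{-1}$, the Schwarz inequality gives
$$\Big(\int T(x,t)u^t(x)\,dx\Big)^2\le\langle T(\cdot,t),\Sigma T(\cdot,t)\rangle_\mu\;\mathcal I(u^t).$$
By (5), the second term is then at most $(1+o(1))\|m\|^2\|w\|\sqrt{V(T)/\theta_m}$.

We multiply by $\sigma^2/\|m\|^2$ and use (2). Uniformly in $T$,
$$(1-o(1))\,r_n(\theta_m)\le\beta(T)\,\kappa\sqrt Q+\sqrt{V(T)/n}\;\sigma\|w\|.\tag{7}$$
By (2) again, the right side is at most $(1+o(1))\{\beta(T)^2+V(T)/n\}^{1/2}r_n(\theta_m)^{1/2}$. Hence $\ell_n\ge(1-o(1))r_n(\theta_m)$. Finally, $\theta_m\to\underline\theta$ when $m\to\sqrt{f_0/j}$ in $L^4$.

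*Third step: a consequence of H3.* Let $N(x,\cdot)=J(x,\cdot)-j(x)\delta_x$, a bounded operator on $L^2$. Put $\Lambda(dx,dy)=dx\,N(x,dy)/j(y)$. We claim that its Fourier coefficients satisfy
$$\sum_{|k|,|l|\le L}|\hat\Lambda(k,l)|^2=o(L)\qquad(L\to\infty).\tag{8}$$
Let $S_h=[-h,h]^2$. The first marginal of $|\Lambda|$ has a bounded density, so $|\Lambda|(z+S_h)\le Ch$.

For any finite measure and any $c>0$, the set of points where the upper one-dimensional density exceeds $c$ has finite length (Mattila, 1995, Theorem 6.9). By H3, $|\Lambda|$ vanishes on such sets. So $|\Lambda|(z+S_h)=o(h)$ for $|\Lambda|$-almost every $z$.

Take $h=1/(4L)$. The Fourier coefficients of $\mathbf 1_{S_h}$ are at least $ch^2$ for $|k|,|l|\le L$. By Parseval's identity, the sum in (8) is at most
$$Ch^{-4}\int\Lambda(z+S_h)^2\,dz\le Ch^{-2}\int|\Lambda|(z+S_{2h})\,|\Lambda|(dz).$$
This is $o(1/h)$ by dominated convergence, which proves (8).

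*Fourth step: the upper bound under H3.* Take the Pinsker weights for $\underline\theta$. Set $g_t(x)=K(t-x)/j(x)$ and
$$T_0(x,t)=Jg_t(x)=K(t-x)+U(x,t),\qquad U(x,t)=Ng_t(x).$$
By Lemma 2,
$$V(T_0)=\int\langle g_t,Jg_t\rangle_\mu\,dt\sim\underline\theta\,\|w\|^2 .$$
To control the bias, we remove the low frequencies of $U$. Fix $b$ so large that $w_k=0$ for $|k|>bD$. Let $\Pi$ be the projection on the frequencies $|k|\le bD$ in the variable $x$, and let $T=T_0-\Pi U$.

The Fourier coefficients of $U$ are $w_l\hat\Lambda(k,l)$. By (8), $\|\Pi U\|^2_{L^2(\mathbb T^2)}=o(D)$. As $\Sigma$ is bounded, $V(T)\sim\underline\theta\|w\|^2$.

For $u\in\mathcal E$, we have $Tu=K*u+U(u-\Pi u)$. The map $u\mapsto Uu$ is the adjoint in $L^2(dx)$ of $g\mapsto N((K*g)/j)$, so its norm is bounded in $n$. Consequently
$$\beta(T)\le\kappa\sqrt Q+C(bD)^{-\alpha},$$
with $C$ independent of $b$. We apply (2), and let $n$ and then $b$ tend to infinity.

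*Fifth step: the half-turn.* Here $\Sigma e_k=\lambda_ke_k$ for $k\ne0$, with $\lambda_k=(1+\rho)/(1-\rho)$ for even $k$ and the reciprocal for odd $k$. The average of these two values is $\overline\theta$.

With $T_k=\langle Te_k,e_k\rangle$, we have $|1-T_k|\le\beta(T)a_k/\sqrt Q$ and $\sum\lambda_k|T_k|^2\le V(T)$. For the Pinsker weights associated with $\overline\theta$, it follows that
$$\sum\lambda_kw_k\le\beta(T)Q^{-1/2}\sum\lambda_ka_kw_k+\Big(V(T)\sum\lambda_kw_k^2\Big)^{1/2}.$$
In these three sums, replacing $\lambda_k$ by $\overline\theta$ changes the value by a factor $1+o(1)$. Dividing by $n$ gives (7) with $\overline\theta$ in place of $\theta_m$, and we conclude as before. $\square$

### 5.4. Proof of Theorem 1

Under $P'\in\mathcal V_\delta$, with $f=f_0+u$, the estimator $\hat f_T$ has mean $f_0+Tu$. By Lemma 3, its risk is at most $\beta(T)^2+(1+\omega(\delta,n))V(T)/n$. So $R_n(\delta)\le(1+\omega(\delta,n))\ell_n$.

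It remains to prove the lower bound. By Proposition 2, $\ell_n\asymp D/n$.

*First step: a least favourable covariance.* Since $V(T)\ge c\|T\|^2$ for centred $T$, comparison with $T=0$ allows us to restrict the infima below to a ball. On this ball, the maps $u\mapsto\|u-Tu\|^2$ are equicontinuous on the compact set $\mathcal E$. We can thus replace $\mathcal E$ by a finite subset $\{u^{(i)}\}$, and lose at most $1/n$ in $\ell_n$. The minimax theorem for finitely many convex functions then provides probabilities $p_i$ such that
$$\ell_n-\frac1n\le\inf_T\Big\{\sum_ip_i\|u^{(i)}-Tu^{(i)}\|^2+\frac{V(T)}n\Big\}.$$

Let $\Gamma=\sum p_i\,u^{(i)}\otimes u^{(i)}$, and let $F$ be its range, with the $L^2(dx)$ inner product. Let $G$ be the symmetric operator on $F$ associated with the form $\mathcal I$, and put $A=\Gamma^{-1}+nG$. For an orthonormal basis $(\phi_l)$ of $F$, choose
$$T(x,\cdot)=n\sum_l\big(J(\phi_l/f_0)\big)(x)\,A^{-1}\phi_l .$$
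Then $u-Tu=A^{-1}\Gamma^{-1}u$ on $F$, and $V(T)=n^2\operatorname{tr}(A^{-1}GA^{-1})$. Therefore
$$\ell_n-1/n\le\operatorname{tr}\big(A^{-1}(\Gamma^{-1}+nG)A^{-1}\big)=\operatorname{tr}A^{-1}.$$

*Second step: removal of a few directions.* Let $r=\lceil\ln n\rceil$. On $F$, the eigenvalues of the form $|u|_\alpha^2$ relative to the form $\langle u,\Gamma^{-1}u\rangle$ have sum $\sum p_i|u^{(i)}|_\alpha^2\le Q$. Discard the eigenvectors of the $r$ largest ones. In the span of the others, let $F'$ be the subspace where $u_k=0$ for $|k|\le r$. Its codimension in $F$ is at most $3r$.

Diagonalizing again, we find a basis $(\psi_i)$ of $F'$ which is orthonormal for $\Gamma^{-1}$, orthogonal for $|\cdot|_\alpha$, and satisfies
$$\sum_i|\psi_i|_\alpha^2\le Q,\qquad\max_i|\psi_i|_\alpha^2\le Q/r .$$
Let $A'$ be the compression of $A$ to $F'$. Since $A\ge cnI$, Cauchy's interlacing theorem gives
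$$\operatorname{tr}A'^{-1}\ge\operatorname{tr}A^{-1}-\frac{3r}{cn}\ge(1-o(1))\,\ell_n.\tag{9}$$
Moreover $\|u\|_\infty\le Cr^{1/2-\alpha}=o(1)$ on $F'\cap\mathcal E$.

*Third step: a chain with stationary density $f_0+u$.* For $u\in F'$, put
$$v_u=u/f_0,\qquad b_u=\sum_{k\ge0}(P^*P)^k(I-P^*)v_u,\qquad s_u(x,y)=b_u(y)-Pb_u(x).$$
These functions are linear in $u$. The terms of the series are centred, and their oscillations are at most $C\rho^k\|u\|_\infty$. So $\|s_u\|_\infty\le C\|u\|_\infty$. By (3),
$$\iint s_u^2\,\mu(dx)P(x,dy)=\langle b_u,(I-P^*P)b_u\rangle_\mu=\mathcal I(u).\tag{10}$$

For $u\in F'\cap\mathcal E$ and large $n$, define the Markov kernel
$$P_u(x,dy)=\frac{1+v_u(x)+s_u(x,y)}{1+v_u(x)}\,P(x,dy).$$
The image of $(1+v_u)\mu$ by $P_u$ has $\mu$-density
$$1+P^*v_u+(I-P^*P)b_u=1+v_u .$$
Thus $P_u$ has stationary density exactly $f_0+u$. For large $n$, all these kernels belong to $\mathcal V_\delta$.

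The derivative of $dP_u/dP$ in a direction $u'\in F'$ is
$$\frac{s_{u'}(x,y)}{1+v_u(x)}-\frac{s_u(x,y)\,v_{u'}(x)}{(1+v_u(x))^2}.$$
The scores of the transitions are martingale differences, and $X_1$ contributes at most $C\|u'\|^2$ to the Fisher information. The functions $v_u$ and $s_u$ tend uniformly to 0, and $\|u'\|^2\le C\mathcal I(u')$. By (10), the Fisher information of the sample in the direction $u'$ is therefore at most $(1+o(1))\,n\,\mathcal I(u')$, uniformly in $u$ and $u'$.

*Fourth step: the prior.* Fix $\gamma>0$ and a smooth $\zeta:\mathbb R_+\to[0,1]$, equal to 1 on $[0,1+\gamma/3]$ and to 0 beyond $1+\gamma/2$. Set
$$\Phi(z)=\frac1Q\sum_iz_i^2|\psi_i|_\alpha^2,\qquad u=(1+\gamma)^{-1/2}\sum_iz_i\psi_i .$$
Give $z$ the density $\lambda$ proportional to $\zeta(\Phi(z))^2e^{-|z|^2/2}$. The law of $u$ is then supported in the interior of $F'\cap\mathcal E$, relative to $F'$.

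For standard Gaussian $z$, we have $\mathbb E\Phi\le1$ and $\operatorname{Var}\Phi\le2/r$, so that $\mathbb E\zeta(\Phi)^2\to1$. Also $\mathbb E(\partial_e\Phi)^2\le4/r^2$ for each unit vector $e$. By the triangle inequality in $L^2$,
$$\int(\partial_e\ln\lambda)^2\lambda\le\frac{(1+4\|\zeta'\|_\infty/r)^2}{\mathbb E\zeta(\Phi)^2}=1+o(1).$$
In terms of $u$, the information of the prior in the direction $u'$ is thus at most $(1+\gamma+o(1))\langle u',\Gamma^{-1}u'\rangle$.

We now use the van Trees inequality (Gill and Levit, 1995). For a smooth positive likelihood on a Euclidean parameter space and a smooth compactly supported prior, it states that the quadratic Bayes risk is at least $\operatorname{tr}H^{-1}$. Here $H$ is the sum of the information matrix of the prior and of the averaged Fisher information matrix.

We have shown that $H\le(1+\gamma+o(1))A'$. Projecting $\hat f-f_0$ on $F'$ can only reduce the loss, so (9) gives
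$$R_n(\delta)\ge\frac{1-o(1)}{1+\gamma}\,\ell_n .$$
Since $\gamma$ is arbitrary, the theorem follows. $\square$

### 5.5. Proof of Theorem 2

*First step: lower bounds.* Let $\varepsilon<\varepsilon'<1$, and let $P$ be the lazy chain with parameter $\varepsilon'$. For small $\delta$, $\mathcal V_\delta\subset\mathcal D(\varepsilon)$. Theorem 1 and Proposition 2 give
$$R_n(\mathcal D(\varepsilon))\ge(1-o(1))\,r_n(\theta_+(\varepsilon')),$$
and we let $\varepsilon'$ decrease to $\varepsilon$.

If $h\equiv\varepsilon$, then $\tau$ is geometric, with $\mathbb E\tau^2/\mathbb E\tau=\theta_+(\varepsilon)$ and $\mathbb E\tau^3\le6/\varepsilon^3$. Hence $\mathcal D(\varepsilon)\subset\mathcal R(\theta,M)$ when $\varepsilon=2/(\theta+1)$ and $M\ge(\theta+1)^3$. This gives the second lower bound. For the third, take $P(x,dy)=dy$ and $\delta\le\min(\rho,M-1)$.

*Second step: upper bounds.* For admissible weights, let $\xi(x)=K(\cdot-x)-K*f$, an element of $L^2$. We prove that
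$$\mathbb E\Big\|\frac1n\sum_{i=1}^n\xi(X_i)\Big\|^2\le(\theta+o(1))\frac{\|w\|^2}n\tag{11}$$
uniformly on $\mathcal R(\theta,M)$, and with $\theta=1$ uniformly on $\mathcal D(\varepsilon,M)$. By (2), the estimator $1+n^{-1}\sum K(\cdot-X_i)$ with Pinsker weights then gives the three upper bounds.

On $\mathcal R(\theta,M)$, we use the decomposition into regeneration blocks, as in Lacour (2008, 2012). Let $0\le t_1<t_2<\cdots$ be the times at which the stationary split chain visits its atom, and let $L$ be the number of these times which are less than $n$. With $S_l=\sum_{t_l<i\le t_{l+1}}\xi(X_i)$,
$$\sum_{i=1}^n\xi(X_i)=\sum_{i=1}^{t_1}\xi(X_i)+\sum_{l\le L}S_l-\sum_{n<i\le t_{L+1}}\xi(X_i).$$
Put $b=\|w\|+\|f\|$, so that $\|\xi(x)\|\le b$, and $b\sim\|w\|$ uniformly on the class. Each $S_l$ is centred and independent of the past up to $t_l$, and this past determines the event $\{l\le L\}$. As $\mathbb EL=n/\mathbb E\tau$,
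$$\mathbb E\Big\|\sum_{l\le L}S_l\Big\|^2=\mathbb EL\;\mathbb E\|S_1\|^2\le n\theta b^2 .$$
Both $t_1$ and $t_{L+1}-n$ take the value $k\ge0$ with probability $\mathbb P(\tau>k)/\mathbb E\tau$. Their second moments are thus at most $M$. The left side of (11) is then at most $b^2(\sqrt{n\theta}+2\sqrt M)^2/n^2$, as required.

On $\mathcal D(\varepsilon,M)$, the $k$-step transition density satisfies $|p_k(x,y)-f(y)|\le M\rho^{k-1}$, by contraction of the oscillation in $x$. Since $\|K*K\|_1\le\|w\|$,
$$\big|\mathbb E\langle\xi(X_1),\xi(X_{k+1})\rangle\big|=\Big|\iint(K*K)(x-y)f(x)\big(p_k(x,y)-f(y)\big)dx\,dy\Big|\le M\rho^{k-1}\|w\| .$$
Together with $\mathbb E\|\xi(X_1)\|^2\le\|w\|^2$, this proves (11) with $\theta=1$. $\square$

### 5.6. Proof of Theorem 3

All the chains considered satisfy H1 with $\varepsilon/2$ and have uniformly bounded stationary densities. By the first bound of Lemma 1, the average of $t(X_i)$ over either subsample has variance at most $C\|t\|^2/n$.

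Since $\langle y_B^{(1)},y_B^{(2)}\rangle\le\|y_B\|^2$, we have $0\le\hat w_B\le1$, and the loss is at most $Cn$. The joint law of the two subsamples is within $(1-\varepsilon/2)^{\ln^2n}$ of the product of their laws, in total variation. We may therefore treat them as independent.

*First step: one block.* We drop the index $B$, and write $g$ for the projection of $f$ on the block. Put
$$\xi_i=y^{(i)}-g,\qquad\xi=y-g,\qquad Y=\langle\xi_1,\xi_2\rangle,\qquad p=\eta|B|/n .$$
The loss of a weight $w$ is
$$\mathcal L(w)=\|wy-g\|^2=\Big[w^2\|y\|^2-2w\big(\langle y^{(1)},y^{(2)}\rangle-p\big)\Big]+2w\big(\langle g,\xi\rangle+Y-p\big)+\|g\|^2 .$$
The weight $\hat w$ minimizes the bracket on $[0,1]$. For deterministic $w\in[0,1]$, it follows that
$$\mathcal L(\hat w)\le\mathcal L(w)+2(\hat w-w)\langle g,\xi\rangle+2(Y-p)_++2wp-2wY .$$
By independence, $\mathbb EY=0$ and $\mathbb EY^2\le C\,\mathbb E\|\xi_1\|^2/n\le C|B|/n^2$. So
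$$\mathbb E(Y-p)_+\le\mathbb EY^2/p\le C/(\eta n).$$

If $g\ne0$, let $z=|\langle g,\xi\rangle|/\|g\|$, so that $\mathbb Ez^2\le C/n$. Projecting $(\hat w-w)y$ on $g$ shows that
$$|\hat w-w|\,\|g\|\le\mathcal L(\hat w)^{1/2}+\mathcal L(w)^{1/2}+z .$$
Hence $2(\hat w-w)\langle g,\xi\rangle\le\eta\mathcal L(\hat w)+\eta\mathcal L(w)+(2+2/\eta)z^2$. In all cases,
$$(1-\eta)\,\mathbb E\mathcal L(\hat w)\le(1+\eta)\,\mathbb E\mathcal L(w)+\frac{2\eta w|B|}n+\frac C{\eta n}.\tag{12}$$

*Second step: choice of the weights.* Let $\theta$ be $\theta_+(\varepsilon)$, $1$ or $\overline\theta$, according to the statement to be proved, and let $w_k$ be the corresponding Pinsker weights. On the block with lower edge $s=(1+\eta)^l$, take $\bar w_k=1$ if $s\le\sqrt D$, and $\bar w_k=(1-\kappa(2\pi s)^\alpha)_+$ otherwise. These weights are admissible, vanish for $|k|>CD$, and satisfy
$$1-\bar w_k\le\kappa a_k\mathbf 1_{|k|>\sqrt D},\qquad\|\bar w\|^2\sim\|w\|^2 .$$

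Consider the linear estimator with weights $\bar w$, averaged over the two subsamples. Its bias is at most $\kappa(\sqrt Q+o(1))$. In the local case this uses $\sum_{|k|>\sqrt D}a_k^2|(f_0)_k|^2\to0$.

Its variance is half of that of one subsample, and $2n'\sim n$. On the two global classes, (11) bounds it by $(\theta+o(1))\|w\|^2/n$. On $\mathcal V_\delta$, (4) and Lemma 3 give the same bound up to the factor $1+\omega(\delta,n')$. By (2), the risk of this estimator is at most $(1+o(1))r_n(\theta)$, up to the same factor in the local case.

We finally sum (12) over the $O(\ln^2n)$ blocks, and add the energy of $f$ at the frequencies $|k|>n$. The remainder terms amount to $O(\eta D/n+\ln^3n/n)=o(r_n(\theta))$. With the lower bounds of Theorem 2, this completes the proof. $\square$

## References

Aeckerle-Willems, C., Klebanov, I., Weissmann, S., 2026. Error bounds for importance sampling with estimated proposal distributions. arXiv:2605.19989.

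Belitser, E., Levit, B., 1995. On minimax filtering over ellipsoids. *Math. Methods Statist.* 4.

Cavalier, L., Tsybakov, A., 2001. Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.* 10.

Clémençon, S., 1999. *Méthodes d'ondelettes pour la statistique non paramétrique des chaînes de Markov.* Thesis, Université Paris 7.

Efromovich, S., 1985. Nonparametric estimation of a density of unknown smoothness. *Theory Probab. Appl.* 30.

Efromovich, S., 1999. *Nonparametric Curve Estimation.* Springer.

Efromovich, S., Pinsker, M., 1982. Estimation of square-integrable probability density of a random variable. *Problems Inform. Transmission* 18.

Gill, R., Levit, B., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Golubev, G., 1991. LAN in problems of nonparametric estimation of functions and lower bounds for quadratic risks. *Theory Probab. Appl.* 36.

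Greenwood, P., Wefelmeyer, W., 1995. Efficiency of empirical estimators for Markov chains. *Ann. Statist.* 23.

Kessler, M., Schick, A., Wefelmeyer, W., 2001. The information in the marginal law of a Markov chain. *Bernoulli* 7.

Lacour, C., 2008. Nonparametric estimation of the stationary density and the transition density of a Markov chain. *Stochastic Process. Appl.* 118, 232–260. arXiv:math/0611645.

Lacour, C., 2012. Erratum to the preceding article. *Stochastic Process. Appl.* 122.

Lerasle, M., 2011. Optimal model selection for density estimation of stationary data under various mixing conditions. *Ann. Statist.* 39.

Mattila, P., 1995. *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press.

Nummelin, E., 1984. *General Irreducible Markov Chains and Non-Negative Operators.* Cambridge University Press.

Pathak, R., Wainwright, M., Xiao, L., 2024. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.* 52.

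Penev, S., 1991. Efficient estimation of the stationary distribution for exponentially ergodic Markov chains. *J. Statist. Plann. Inference* 27.

Pilz, J., 1986. Minimax linear regression estimation with symmetric parameter restrictions. *J. Statist. Plann. Inference* 13.

Pinsker, M., 1980. Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16.

Sköld, M., Roberts, G., 2003. Density estimation for the Metropolis–Hastings algorithm. *Scand. J. Statist.* 30.

Tsybakov, A., 2009. *Introduction to Nonparametric Estimation.* Springer.
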